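# Continuous associative memories with bounded synapses: a sharp threshold at π/2 for tanh units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Hopfield network whose units fill a continuous domain $K$, with gain $\sigma$ and synapses bounded by $M$. Its stationary solution is known to be unique when $\lambda=\sigma M|K|<1$, and the Hebb rule stores any number of memories if $\lambda$ grows with that number. For tanh units we determine exactly how large $\lambda$ must be for the number of attractors to be unbounded. If $\lambda<\pi/2$, the number of stationary solutions is bounded in terms of $\lambda$ alone, for every kernel, symmetric or not, and every bounded input. As $\lambda$ increases to $\pi/2$, explicit symmetric networks have arbitrarily many (non-orthogonal) attractors. We also prove that every non-isolated stationary solution of a tanh network satisfies $\sigma M\int_K\sqrt{1-v^2}\ge\pi/2$, and that equality occurs for every $\lambda>\pi/2$. Finally, for concave sigmoids, symmetric kernels and no input, the threshold for unboundedly many stationary solutions lies in $[3/2,\pi/2]$, and neither endpoint can be improved.

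**Keywords:** associative memory, neural field, bounded synapses, continuous attractor, storage capacity, plurisubharmonic function.

## 1 Introduction

In the networks of Little [15] and Hopfield [10][11], memories are attractors of a dissipative dynamics, and capacity is measured against the number of neurons. The article [1] replaces the neurons by the points of a continuous domain $K$, so that this yardstick disappears.

Two results of [1] describe opposite ends of the new model. Its Theorem 2.3 shows that only the trivial stationary solution exists if $\lambda=\sigma M|K|<1$. Its Theorem 3.1 stores any number $p$ of orthogonal memories, from which the article concludes that capacity is unbounded. However, the Hebbian kernel used there has $\lambda>p$. This leaves a question: if neurons are free but synaptic strength is limited, how much strength does unbounded capacity need?

In this paper we answer that question for the sigmoid tanh. Let $N(\lambda)$ be the supremum of the number of stationary solutions over all tanh networks of strength $\lambda$, allowing non-symmetric kernels and bounded inputs. Let $A(\lambda)$ be the supremum of the number of attractors over those with a symmetric kernel and no input, as in [1].

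**Theorem 1.1:** For tanh units the following hold.

1. There is an absolute constant $C$ such that, for $0<\delta\le 1/2$,
$$\frac1{3\sqrt\delta}\le A\Big(\frac\pi2-\delta\Big)\le N\Big(\frac\pi2-\delta\Big)\le\exp\Big(C\delta^{-4}\log\frac2\delta\Big).$$
2. At $\lambda=\pi/2$ each network has finitely many stationary solutions, but $A(\pi/2)=\infty$.
3. For every $\lambda>\pi/2$ some symmetric network without input has a circle of stationary solutions, all of which minimize the energy.

Thus the requirement $\lambda>p$ can be lowered to $\lambda<\pi/2$ for all $p$ at once, provided the memories need not be orthogonal or two-valued. No smaller constant suffices.

The closest earlier work is on neural fields. Faugeras, Veltz and Grimbert [9] and Veltz and Faugeras [18] prove existence, and uniqueness under a contraction condition. Beyond that regime, [18] finds further solutions by degree and bifurcation theory, which gives lower bounds on their number. Khovanskii's theory [13] gives upper bounds for finite networks, but these grow with the number of neurons. Covering arguments for mean-field models [2] count states only up to a fixed precision.

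On the side of examples, continua of stationary states are familiar from the ring model [3], and heterogeneity is known to break them into separate attractors [19]. With the kernel $M\cos(x-y)$, a ring requires $\lambda>2$. Our examples clip this kernel, as Sompolinsky [17] clipped Hebbian synapses. To our knowledge, the bound below $\pi/2$ and the sharp inequality for non-isolated solutions are new. They are the main part of the paper.

The paper proceeds as follows. Section 2 gives the definitions and two lemmas. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 examines other sigmoids, and Section 6 states the consequences for finite networks.

## 2 Definitions and preliminary results

Let $K$ have finite positive measure $|K|$. Write $\langle f\rangle=|K|^{-1}\int_K f$ and $\|f\|^2=\langle|f|^2\rangle$. Given a real measurable kernel with $|T|\le M$ and a bounded real input $I$, consider

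$$\frac{\partial v}{\partial t}=-v+g(Wv+I),\qquad Wv(x)=\sigma\int_K T(x,y)v(y)\,dy. \tag{1}$$

The model of [1] is the case $I=0$, with $g_\sigma(s)=g(\sigma s)$. We call $\lambda=\sigma M|K|$ the *strength*. The operator $W$ is real, has Hilbert–Schmidt norm at most $\lambda$, and satisfies

$$\|Wf\|_\infty\le\lambda\langle|f|\rangle\le\lambda\|f\|. \tag{2}$$

A *concave sigmoid* is an odd increasing $C^1$ function $g$, strictly concave on $[0,\infty)$, with $g'(0)=1$ and $g(+\infty)=1$. **Unless stated otherwise, $g=\tanh$.**

A *stationary solution* satisfies $v=g(Wv+I)$ a.e. An *attractor* is a stationary solution that is asymptotically stable in $L^2(K)$. For symmetric $T$ and $I=0$, the energy is

$$H(v)=-\tfrac12\langle v\,Wv\rangle+\langle\Gamma(v)\rangle,\qquad \Gamma(s)=\int_0^s g^{-1}.$$

The central quantity of this paper is the strength discounted for saturation:

$$\Lambda(v)=\sigma M\int_K\sqrt{1-v(x)^2}\,dx\ \le\ \lambda .$$

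We also need *complex solutions*. These are the functions $u\in L^2(K;\mathbb C)$ with $\|\operatorname{Im}Wu\|_\infty<\pi/2$ and $u=\tanh(Wu+I)$.

### 2.1 An inequality in a strip

**Lemma 2.1:** If $|\operatorname{Im}z|<\pi/2$, then
$$|\operatorname{Im}\tanh z|\le\operatorname{Re}\operatorname{sech}z .$$
On the strip $|\operatorname{Im}z|\le\pi/2-\eta$, both $\tanh$ and $\operatorname{sech}$ are bounded by $L=1/\sin\eta$ and are $L^2$-Lipschitz.

**Proof:** For $z=a+ib$,
$$\operatorname{Im}\tanh z=\frac{\sin b\cos b}{\sinh^2a+\cos^2b},\qquad \operatorname{Re}\operatorname{sech}z=\frac{\cosh a\cos b}{\sinh^2a+\cos^2b},$$
and $|\sin b|\le\cosh a$. The bounds follow from $|\cosh z|\ge\cosh a\cos b$ and $|\sinh z|\le\cosh a$. The derivatives are $\operatorname{sech}^2$ and $-\operatorname{sech}\cdot\tanh$, and the strip is convex. ∎

The lemma explains the constant $\pi/2$. Together with (2), it bounds the imaginary part of the local field of a complex solution by the real part of the holomorphic functional $\lambda\langle\operatorname{sech}(Wu+I)\rangle$. On real solutions this functional equals $\Lambda$. While its real part stays below $\pi/2$, the field cannot reach the poles of tanh, and the maximum principle can be applied.

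### 2.2 Reduction to finite dimension

The next lemma is a global Lyapunov–Schmidt reduction whose dimension does not depend on the kernel.

**Lemma 2.2:** Let $\lambda\ge1$, $0<\eta\le1/4$ and $L=1/\sin\eta$. There exist a subspace $E\subset L^2(K;\mathbb C)$ of dimension $d\le\lceil4\lambda^2L^4\rceil$, with orthogonal projection $P$, an open set $U\subset E$, and continuous maps $F:E\to E$ and $\Psi:E\to\mathbb C$ with these properties.

- **(a)** $F$ is $3\lambda L^2$-Lipschitz, $\|F(m)-m\|\le L$, and $\operatorname{Re}\Psi\ge0$.
- **(b)** $F$ and $\Psi$ are holomorphic on $U$.
- **(c)** If $\lambda\|F(m)\|+\operatorname{Re}\Psi(m)<\pi/2-\eta$, then $m\in U$.
- **(d)** $P$ maps the complex solutions with $\|\operatorname{Im}Wu\|_\infty<\pi/2-\eta$ homeomorphically onto $U\cap F^{-1}(0)$. For a real solution $u$ we have $\Psi(Pu)=\Lambda(u)$.

**Proof:** Let $\kappa$ be the nearest-point projection of $\mathbb C$ onto the strip $|\operatorname{Im}z|\le\pi/2-\eta$. It is 1-Lipschitz. Put
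$$G(u)=\tanh\kappa(Wu+I).$$
By Lemma 2.1, $\|G(u)\|\le L$ and $\|G(u)-G(u')\|\le L^2\|W(u-u')\|$.

Let $E$ be spanned by the first $\lceil4\lambda^2L^4\rceil$ right singular vectors of $W$, or let it be the whole space if that has smaller dimension. Put $Q=1-P$. The squared singular values sum to at most $\lambda^2$, so $\|WQ\|\le1/(2L^2)$.

For each $m\in E$, the map $q\mapsto QG(m+q)$ is therefore a $\frac12$-contraction of $E^\perp$. Hence there is a unique $u(m)$ with
$$u(m)=m+QG(u(m)).$$
Let $\Delta=\|G(u(m))-G(u(m'))\|$. Then $\Delta\le\lambda L^2\|m-m'\|+\Delta/2$, so $\Delta\le2\lambda L^2\|m-m'\|$. In particular $u(\cdot)$ is continuous. Define

$$F(m)=m-PG(u(m))=u(m)-G(u(m)),$$
$$\Psi(m)=\lambda\big\langle\operatorname{sech}\kappa(Wu(m)+I)\big\rangle,\qquad U=\{m:\|\operatorname{Im}Wu(m)\|_\infty<\pi/2-\eta\}.$$

Property (a) follows from the estimates above and Lemma 2.1. The set $U$ is open by (2).

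On the open set $\{u:\|\operatorname{Im}Wu\|_\infty<\pi/2-\eta\}$ the projection $\kappa$ has no effect. Since $W$ maps $L^2$ boundedly into $L^\infty$, both $G$ and $u\mapsto\langle\operatorname{sech}(Wu+I)\rangle$ are holomorphic there. The derivative of $QG(m+q)$ in $q$ has norm at most $1/2$. The holomorphic implicit function theorem and the uniqueness of $u(m)$ then show that $u(\cdot)$ is holomorphic on $U$. This gives (b).

Since $W$ is real and $u(m)=F(m)+G(u(m))$, inequality (2) and Lemma 2.1 give
$$\|\operatorname{Im}Wu(m)\|_\infty\le\lambda\langle|\operatorname{Im}u(m)|\rangle\le\lambda\|F(m)\|+\operatorname{Re}\Psi(m).$$
This proves (c).

A solution $u$ as in (d) satisfies $u=G(u)$. Therefore $u=u(Pu)$, $F(Pu)=0$ and $Pu\in U$. Conversely, if $m\in U$ and $F(m)=0$, then $u(m)$ is such a solution and $Pu(m)=m$. For a real solution, $\operatorname{sech}(Wu+I)=\sqrt{1-u^2}$. This proves (d). ∎

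## 3 The number of stationary solutions

We use three standard facts about an open set $U\subset\mathbb C^d$ (see [6][7]).

- **(F1)** The isolated points of an analytic subset $Z\subset U$ do not accumulate in $U$. Through each non-isolated point of $Z$ passes a nonconstant holomorphic disc contained in $Z$.
- **(F2)** Let $F:U\to\mathbb C^d$ be holomorphic, and let $m$ be isolated in $F^{-1}(s_0)$. Then $F$ is a finite branched covering from arbitrarily small neighborhoods of $m$ onto neighborhoods of $s_0$. Its fibres, counted with their positive integer multiplicities, vary continuously. Outside a proper analytic subset of the target, they are given locally by holomorphic inverses of $F$.
- **(F3)** A continuous function that is plurisubharmonic outside a nowhere dense analytic subset is plurisubharmonic.

**Theorem 3.1:** Let $g=\tanh$, $\lambda\ge1$ and $0<\delta\le1$. For any kernel, symmetric or not, and any bounded input, the number of stationary solutions with $\Lambda(v)\le\pi/2-\delta$ is at most
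$$\exp\Big(C\lambda^2\delta^{-4}\log\frac{2\lambda}{\delta}\Big),$$
where $C$ is an absolute constant. Each of them is isolated among all complex solutions.

**Proof:** Apply Lemma 2.2 with $\eta=\delta/4$. Put
$$\rho=\eta/\lambda,\qquad c=\pi/2-3\eta,\qquad B=\{s\in E:\|s\|<\rho\},\qquad Z_s=F^{-1}(s).$$
Each $Z_s$ is compact by (a). By (c),

$$F(m)\in B\ \text{ and }\ \operatorname{Re}\Psi(m)\le c+\eta\quad\Longrightarrow\quad m\in U. \tag{3}$$

By (d), the solutions to be counted give distinct points of $Z_0$ with $\Psi\le c-\eta$.

*Step 1: for $s\in B$, every point of $Z_s$ with $\operatorname{Re}\Psi\le c$ is isolated in $Z_s$.*

Let $Z'$ be the compact set of non-isolated points of $Z_s$, and suppose that it contains a point with $\operatorname{Re}\Psi\le c$. Choose $\theta>0$ such that $\theta\|m\|^2\le\eta$ on $Z_s$. Let $m_*$ maximize
$$f(m)=\theta\|m\|^2-\operatorname{Re}\Psi(m)$$
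over $Z'$. Then $f(m_*)\ge-c$, so $\operatorname{Re}\Psi(m_*)\le c+\eta$, and $m_*\in U$ by (3).

By (F1) there is a nonconstant holomorphic disc $\gamma$ in $Z_s\cap U$ with $\gamma(0)=m_*$. It is nowhere locally constant, so its image lies in $Z'$. The function $f\circ\gamma$ has Laplacian $4\theta\|\gamma'\|^2\ge0$ and a maximum at $0$. It is therefore constant, which forces $\gamma'\equiv0$. This contradiction proves Step 1.

With (d), Step 1 gives the isolation statement of the theorem. By compactness, it also shows that $Z_s\cap\{\operatorname{Re}\Psi\le c\}$ is finite for each $s\in B$.

*Step 2: a weighted count of the fibre is plurisubharmonic.*

Let $\psi=\max(c-\operatorname{Re}\Psi,0)$. This function is continuous, is at most $\pi/2$, and is plurisubharmonic on $U$. For $s\in B$ define
$$\nu(s)=\sum_{m\in Z_s,\ \psi(m)>0}\operatorname{mult}_m(F)\,\psi(m).$$

Fix $s_0\in B$, and let $m_1,\dots,m_k$ be the points of $Z_{s_0}$ with $\operatorname{Re}\Psi\le c$. Choose disjoint open neighborhoods $U_j\subset U$ of these points as in (F2).

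For $s$ near $s_0$, every point of $Z_s$ with $\operatorname{Re}\Psi\le c$ lies in some $U_j$. Otherwise there would be a sequence of such points outside $\bigcup U_j$, with $s\to s_0$. It would be bounded by (a), and any limit point would be a further point of $Z_{s_0}$ with $\operatorname{Re}\Psi\le c$.

So near $s_0$, the function $\nu$ is the sum of $\psi$ over the fibres of finitely many branched coverings. By (F2) it is continuous. Outside a proper analytic set it is locally a sum of compositions of $\psi$ with holomorphic maps. By (F3) it is plurisubharmonic.

*Step 3: averaging.*

The open set $\Omega=\{m:F(m)\in B,\ \psi(m)>0\}$ lies in $U$ by (3), and in the ball of radius $2L$ by (a). The real Jacobian of $F$ on $\Omega$ is $|\det F'|^2\le(3\lambda L^2)^{2d}$. The critical values of $F|_\Omega$ have measure zero. The sub-mean value inequality and the change of variables formula give

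$$\nu(0)\le\frac1{\operatorname{vol}B}\int_B\nu=\frac1{\operatorname{vol}B}\int_\Omega\psi\,|\det F'|^2\le\frac\pi2\Big(\frac{6\lambda L^3}{\rho}\Big)^{2d}.$$

Each solution being counted contributes at least $\eta$ to $\nu(0)$. Their number is therefore at most
$$\frac{\pi}{2\eta}\Big(\frac{6\lambda^2L^3}{\eta}\Big)^{2d}.$$
Since $\eta=\delta/4$, $L\le2\pi/\delta$ and $d\le\lceil4\lambda^2L^4\rceil$, the theorem follows. ∎

For $\lambda<1$ the stationary solution is unique by contraction. For $1\le\lambda<\pi/2$ we may take $\delta=\pi/2-\lambda$, and then Theorem 3.1 counts all stationary solutions. This is the upper bound in Theorem 1.1. The theorem also has a consequence at every strength.

**Corollary 3.2:** In a tanh network, every non-isolated stationary solution satisfies
$$\sigma M\int_K\sqrt{1-v(x)^2}\,dx\ \ge\ \frac\pi2 . \tag{4}$$

**Corollary 3.3:** A tanh network of strength $\pi/2$ has finitely many stationary solutions.

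**Proof:** Suppose that $v_1,v_2,\dots$ are distinct nonzero stationary solutions. Each has $\Lambda(v_j)<\pi/2$, so it is isolated among the complex solutions. Apply Lemma 2.2 with $\eta=1/4$. By (d), the $Pv_j$ are distinct isolated points of the analytic set $U\cap F^{-1}(0)$. They are bounded, so a subsequence converges to some $m$. Along it $v_j\to u(m)$, so $u(m)$ is real and $m\in U$. This contradicts (F1). ∎

## 4 Clipped Hebbian synapses

In this section $K=[0,\pi]$ and $I=0$. The Hebbian kernel of the two patterns $\cos x$ and $\sin x$ is $\cos(x-y)$. Both examples keep only its sign.

### 4.1 Many attractors below the threshold

Let $n$ be odd. Divide $K$ into equal intervals $K_0,\dots,K_{n-1}$, and set
$$T=M\operatorname{sgn}\cos\frac{\pi(j-l)}n\ \text{ on }K_j\times K_l,\qquad\lambda_n=n\sin\frac\pi{2n}.$$

**Theorem 4.1:** Let $\lambda_n<\lambda\le\pi/2$. For every concave sigmoid this network has at least $2n$ stationary solutions. For tanh it has at least $2n$ attractors.

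**Proof:** Identify a function that is constant on each $K_j$ with a sequence $(v_j)_{j\in\mathbb Z}$ satisfying $v_{j+n}=-v_j$. Then
$$(Wv)_j=\frac\lambda n\sum_{|l|\le(n-1)/2}v_{j+l}.$$
The sequences $e^{i\pi kj/n}$, with $k$ odd and $-n<k\le n$, form an orthogonal eigenbasis. The eigenvalues are
$$\mu_k=\frac{\lambda\sin(\pi k/2)}{n\sin(\pi k/2n)}.$$
Thus $\mu_{\pm1}=\lambda/\lambda_n>1$, while $|\mu_k|\le\lambda/|k|<1$ for $|k|\ge3$.

Let $v$ minimize $H$ on the cube $[-1,1]^n$. Since $\Gamma'(s)\to\pm\infty$ as $s\to\pm1$, the minimizer is interior, and hence stationary. Since $\Gamma(s)=s^2/2+o(s^2)$ and $\mu_1>1$, we have $H(v)<0$.

The shift $(\tau v)_j=v_{j+1}$ preserves $H$. Suppose that $\tau^rv=v$ for some $0<r<2n$. Then the components $k=\pm1$ of $v$ vanish, because $e^{\pm i\pi r/n}\ne1$. As $\Gamma(s)\ge s^2/2$, this gives $H(v)\ge0$, a contradiction. So $v,\tau v,\dots,\tau^{2n-1}v$ are distinct minimizers.

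Now let $g=\tanh$. These minimizers have $\Lambda<\pi/2$, so they are isolated stationary solutions by Corollary 3.2. In particular they are strict local minima. Along the dynamics on step functions,
$$\frac{dH}{dt}=-\big\langle(\operatorname{artanh}v-Wv)(v-\tanh Wv)\big\rangle,$$
which is negative except at stationary solutions. Lyapunov's theorem gives asymptotic stability among step functions.

Finally, let $\Pi$ denote averaging over each $K_j$. For any $v\in L^2(K)$, $Wv=W\Pi v$ is a step function. So $\Pi v$ follows the finite system, while $v-\Pi v$ decays like $e^{-t}$. The stability therefore holds in $L^2(K)$. ∎

The inequality $\sin x\le x-x^3/6+x^5/120$ gives $\lambda_n<\pi/2-1/(2n^2)$. At strength $\pi/2-\delta$, every odd $n\le(2\delta)^{-1/2}$ is therefore admissible. For $\delta\le1/2$, the largest such $n$ is at least $\frac13(2\delta)^{-1/2}$. This proves the lower bound in Theorem 1.1. Every odd $n$ is admissible at $\lambda=\pi/2$, so $A(\pi/2)=\infty$.

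**Remark:** Orthogonality has to be given up here. Without input, a nonzero stationary solution satisfies $\|Wv\|>\|v\|$. By the Hilbert–Schmidt bound, $p$ orthogonal ones require $\lambda^2>p$.

### 4.2 A ring of ground states above the threshold

Let
$$\omega(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}}$$
be the quarter period of the Jacobi elliptic functions of modulus $k$. It increases from $\pi/2$ to $\infty$ as $k$ runs from $0$ to $1$.

**Theorem 4.2:** Let $g=\tanh$, $\lambda>\pi/2$ and $T(x,y)=M\operatorname{sgn}\cos(x-y)$. Define $k$ by $\omega(k)=\lambda$. The minimizers of $H$ on $\{|v|\le1\}$ are exactly the functions
$$v_\varphi(x)=k\operatorname{sn}\Big(\frac{2\lambda}\pi(x-\varphi),\,k\Big),\qquad\varphi\in\mathbb R/2\pi\mathbb Z .$$
They are stationary and satisfy $\Lambda(v_\varphi)=\pi/2$. Hence equality is attained in (4) at every strength above $\pi/2$.

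**Proof:** Extend functions by $v(x+\pi)=-v(x)$. Then
$$Wv(x)=\frac\lambda\pi\int_{x-\pi/2}^{x+\pi/2}v .$$
Put $J(z)=\operatorname{artanh}(k\operatorname{sn}z)$. We use the classical identities
$$\operatorname{sn}'=\operatorname{cn}\operatorname{dn},\quad \operatorname{dn}^2=1-k^2\operatorname{sn}^2,\quad \operatorname{sn}(z+\omega)=\frac{\operatorname{cn}z}{\operatorname{dn}z},\quad \operatorname{sn}(z+2\omega)=-\operatorname{sn}z .$$
They give
$$J'(z)=k\operatorname{sn}(z+\omega),\qquad\int_{z-\omega}^{z+\omega}k\operatorname{sn}=J(z)-J(z-2\omega)=2J(z). \tag{5}$$
Hence $Wv_\varphi=\operatorname{artanh}v_\varphi$, so $v_\varphi$ is stationary. Moreover
$$\Lambda(v_\varphi)=\tfrac12\int_0^{2\omega}\operatorname{dn}=\frac\pi2 .$$

The minimum of $H$ is attained, by weak compactness, because $W$ is compact and $\Gamma$ is convex. It is negative, because $W\cos=(2\lambda/\pi)\cos$ and $2\lambda/\pi>1$. By the first-order condition and the convexity of $\Gamma$, a minimizer $v$ also minimizes $f\mapsto\langle\Gamma(f)-f\,Wv\rangle$. Therefore $v=\tanh Wv$.

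We now use the device of Kaplan and Yorke [12]. With $b=2\lambda/\pi$, the functions $h_1=Wv$ and $h_2=h_1(\cdot+\pi/2)$ solve
$$h_1'=b\tanh h_2,\qquad h_2'=-b\tanh h_1 .$$
By antiperiodicity, there is a $\varphi$ with $h_1(\varphi)=0$ and $h_2(\varphi)\ge0$. Since $v\ne0$, the number $\ell=\tanh h_2(\varphi)$ lies in $(0,1)$.

By (5), the pair $\big(J(z),J(z+\omega(\ell))\big)$, taken with modulus $\ell$ and $z=b(x-\varphi)$, solves the same initial value problem. So $v=\ell\operatorname{sn}(b(x-\varphi),\ell)$. The identity $h_2(\varphi)=h_1(\varphi+\pi/2)$ says that $\operatorname{sn}(\lambda,\ell)=1$. Thus $\lambda=q\,\omega(\ell)$ with $q\in\{1,5,9,\dots\}$.

Put $f(x)=\ell\operatorname{sn}(bx/q,\ell)$. Then $|f|$ and $|v|$ have the same distribution on $K$, and $Wf=q\operatorname{artanh}f$ by (5). Hence $\langle\Gamma(f)\rangle=\langle\Gamma(v)\rangle$ and $\langle f\,Wf\rangle=q\langle v\,Wv\rangle>0$. Minimality of $v$ forces $q=1$, so $\ell=k$ and $v=v_\varphi$. All translates have the same energy. ∎

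This completes the proof of Theorem 1.1.

## 5 The role of the sigmoid

In this section $T$ is symmetric, $I=0$, and $g$ is any concave sigmoid. We first find the strength at which a second pair of memories becomes possible.

The following lemma is known. It is the inequality behind Grünbaum's conjecture on projection constants [5][8]. We include a proof by a polynomial majorant, a method that goes back to [14].

**Lemma 5.1:** If $f_1,f_2$ are real and orthonormal, then $\langle f_1Wf_1\rangle+\langle f_2Wf_2\rangle\le4\lambda/3$.

**Proof:** Write $f_1+if_2=re^{i\theta}$. The left side is at most $\lambda$ times the mean of $r(x)r(y)|\cos(\theta(x)-\theta(y))|$ over $K\times K$. For $t=|\cos\alpha|$, the inequality $(2t-1)^2(1-t)(t+2)\ge0$ is equivalent to
$$|\cos\alpha|\le\tfrac23+\tfrac7{18}\cos2\alpha-\tfrac1{18}\cos4\alpha .$$
The last term contributes $-\frac1{18}|\langle re^{4i\theta}\rangle|^2\le0$. So the mean is at most $\frac23\big(\langle r\rangle^2+|\langle re^{2i\theta}\rangle|^2\big)$. The functions $r$ and $re^{2i\theta}$ are orthogonal, and each has squared norm $2$. Bessel's inequality, applied to the constant function $1$, bounds the bracket by $2$. ∎

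**Theorem 5.2:** If $\lambda\le3/2$, there is at most one pair $\pm v$ of nonzero stationary solutions.

**Proof:** We use a symmetrization in the manner of Brezis and Oswald [4]. Put $a(s)=g^{-1}(s)/s$ and $a(0)=1$. This function is even and strictly increasing in $|s|$. A stationary solution $u$ satisfies $Wu=a(u)u$, so it lies in the kernel of the quadratic form
$$D_u(f)=\langle a(u)f^2\rangle-\langle f\,Wf\rangle .$$
For two nonzero stationary solutions $u$ and $v\ne\pm u$,
$$D_u(v)+D_v(u)=-\big\langle(a(u)-a(v))(u^2-v^2)\big\rangle\le0 .$$
If they were proportional, the left side would vanish, forcing $u^2=v^2$ and so $v=\pm u$. Hence they span a plane.

After exchanging them if necessary, $D_u(v)\le0$. Then $D_u\le0$ on the whole plane. For an orthonormal basis of it with $f_1=u/\|u\|$,
$$\langle f_1Wf_1\rangle+\langle f_2Wf_2\rangle\ge\langle a(u)(f_1^2+f_2^2)\rangle>2 .$$
Lemma 5.1 gives $\lambda>3/2$. ∎

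When a nonzero stationary solution exists, $W$ has an eigenvalue greater than $1$, so the origin is unstable. Since $\lambda_1=1$ and $\lambda_3=3/2$, Theorems 4.1 and 5.2 give, for tanh,
$$A(\lambda)=2\ \text{ for }1<\lambda\le3/2,\qquad A(\lambda)\ge6\ \text{ for }\lambda>3/2 .$$

Tuned threshold-linear networks can have continua of equilibria with very few units [16]. The next example has one with an analytic sigmoid, just above $3/2$. It shows that Theorem 3.1 cannot follow from the general assumptions on the sigmoid in [1], even with concavity and analyticity added.

**Theorem 5.3:** For every $\lambda\in(3/2,3)$ there are a real-analytic concave sigmoid and a symmetric network of strength $\lambda$ with a continuum of stationary solutions.

**Proof:** Let $\varepsilon=2-3/\lambda\in(0,1)$, and define $g$ by
$$g^{-1}(s)=\frac\lambda3\Big(s+\frac{(1-\varepsilon)s}{1-s^2}\Big)=\frac\lambda3\Big(2s+\frac{s^3-\varepsilon s}{1-s^2}\Big).$$
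The first expression shows that $g$ is a real-analytic concave sigmoid.

Split $K$ into three equal parts. Let $T=M$ within each part and $T=-M$ between different parts. On step functions, $(Wv)_j=\frac\lambda3(2v_j-v_1-v_2-v_3)$.

For small real $t$, the cubic $s^3+ts^2-\varepsilon s-t$ has three real roots $v_1,v_2,v_3\in(-1,1)$, close to $0$ and $\pm\sqrt\varepsilon$. Their sum is $-t$, and each satisfies $(v_j^3-\varepsilon v_j)/(1-v_j^2)=t$. Therefore
$$g^{-1}(v_j)=\tfrac\lambda3(2v_j+t)=(Wv)_j .$$
Different values of $t$ give different solutions. ∎

Let $\lambda_g$ be the supremum of the strengths at which the number of stationary solutions is bounded over all symmetric networks without input. Theorems 3.1, 4.1, 5.2 and 5.3 together give the following.

**Corollary 5.4:** Every concave sigmoid satisfies $3/2\le\lambda_g\le\pi/2$. The upper value is attained by tanh. The lower value is the infimum of $\lambda_g$, even over real-analytic concave sigmoids.

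## 6 Consequences for discrete networks

Sections 2 and 3 use only the measure on $K$, so they apply to the graded-response model [11] in the form
$$\dot v_i=-v_i+\tanh\Big(\sum_{j=1}^nw_{ij}v_j+I_i\Big).$$
Suppose that $|w_{ij}|\le M_j$ for all $i$, with $M_j>0$, and put $\lambda=\sum_jM_j$. Give neuron $j$ the mass $M_j/\lambda$. The corresponding kernel $\lambda w_{ij}/M_j$ is bounded by $\lambda$, so Theorem 3.1 holds with $\Lambda(v)=\sum_jM_j\sqrt{1-v_j^2}$.

In particular, if $\sum_jM_j<\pi/2$, the number of equilibria is bounded in terms of this sum, whatever the number of neurons. By comparison, Khovanskii's bound [13] for nondegenerate equilibria needs no condition on the weights, but is $2^{O(n^2)}$.

The constant $\pi/2$ is sharp here too. Theorem 4.1 describes a network of $n$ neurons, with weights $\pm\lambda/n$ and $\lambda<\pi/2$, that has at least $2n$ attractors.

## 7 Conclusions

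We measured the capacity of a continuous associative memory against the parameter $\lambda=\sigma M|K|$ of the uniqueness theorem in [1], and obtained the following.

- **Capacity:** for tanh units, the number of attractors is bounded over all networks of strength $\lambda$ if and only if $\lambda<\pi/2$. The same holds for stationary solutions.
- **Continuous attractors:** for tanh units, every non-isolated stationary state obeys $\sigma M\int_K\sqrt{1-v^2}\ge\pi/2$. The clipped ring attains equality at every strength above the threshold.
- **Other sigmoids:** for concave sigmoids, symmetric kernels and no input, a second pair of nonzero stationary solutions is possible exactly when $\lambda>3/2$. No concave sigmoid has a higher threshold $\lambda_g$ than tanh.

The threshold is exact, but the rate at which $A(\lambda)$ diverges is not determined. The two bounds in Theorem 1.1 are far apart, and we do not know whether the order $(\pi/2-\lambda)^{-1/2}$ of the examples is optimal.

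## References

[1] The source article, on a neural network with associative memory and continuous topology. Theorem numbers cited from [1] refer to its text.

[2] A. Basak, S. Mukherjee, Universality of the mean-field for the Potts model, *Probab. Theory Related Fields* 168 (2017).

[3] R. Ben-Yishai, R. Lev Bar-Or, H. Sompolinsky, Theory of orientation tuning in visual cortex, *PNAS* 92 (1995).

[4] H. Brezis, L. Oswald, Remarks on sublinear elliptic equations, *Nonlinear Anal.* 10 (1986).

[5] B. L. Chalmers, G. Lewicki, A proof of the Grünbaum conjecture, *Studia Math.* 200 (2010).

[6] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[7] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, Chapters I–II.

[8] B. Deręgowska, B. Lewandowska, A simple proof of the Grünbaum conjecture, *J. Funct. Anal.* 285 (2023).

[9] O. Faugeras, R. Veltz, F. Grimbert, Persistent neural states: stationary localized activity patterns in nonlinear continuous n-population, q-dimensional neural networks, *Neural Comput.* 21 (2009).

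[10] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *PNAS* 79 (1982).

[11] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *PNAS* 81 (1984).

[12] J. L. Kaplan, J. A. Yorke, Ordinary differential equations which yield periodic solutions of differential delay equations, *J. Math. Anal. Appl.* 48 (1974).

[13] A. G. Khovanskii, *Fewnomials*, AMS, 1991.

[14] H. König, N. Tomczak-Jaegermann, Norms of minimal projections, *J. Funct. Anal.* 119 (1994).

[15] W. A. Little, The existence of persistent states in the brain, *Math. Biosci.* 19 (1974).

[16] M. Noorman, B. K. Hulse, V. Jayaraman, S. Romani, A. M. Hermundstad, Maintaining and updating accurate internal representations of continuous variables with a handful of neurons, *Nat. Neurosci.* 27 (2024).

[17] H. Sompolinsky, Neural networks with nonlinear synapses and a static noise, *Phys. Rev. A* 34 (1986).

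[18] R. Veltz, O. Faugeras, Local/global analysis of the stationary solutions of some neural field equations, *SIAM J. Appl. Dyn. Syst.* 9 (2010); arXiv:0910.2247.

[19] K. Zhang, Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory, *J. Neurosci.* 16 (1996).
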